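\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Proof of the Local Rademacher Complexity Bound\\ for Multi-label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Liu, Tao and Xu that bounds the local Rademacher complexity of multi-label predictors by the tail sum of their singular values. The proof has two steps: the complexity is controlled by the squared Frobenius norm of a predictor, and this squared norm is at most the stated bound. No singular vectors are needed. The theorem is false exactly as printed, because it omits a moment identity on which its original proof relies. From the printed hypotheses alone we obtain the bound with an explicit factor $\kappa$, which cannot be reduced. The omitted identity gives $\kappa=1$, so the original inequality is recovered with its original constants. A much weaker assumption has the same effect.
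\end{abstract}

\section{Introduction}

A linear multi-label predictor is a matrix with one column for each label. Correlated labels make this matrix close to low rank, and it is therefore natural to measure the complexity of a class of predictors through their singular values.

Rademacher complexity \citep{bartlett2002} is the usual tool for this purpose. \citet{yu2014} used it to analyze predictors of bounded trace norm. Its local version \citep{bartlett2005} considers only a small part of the class. For kernel classes, the local complexity is governed by the tail eigenvalues of the second-moment operator of the data \citep{mendelson2002}. Bounds of this kind are also available for multiple kernel learning \citep{kloft2011,cortes2013} and multi-task learning \citep{yousefi2016}.

\citet{xu2014} stated a bound in which the tail consists of the singular values of the predictor itself. Related bounds were later stated for vector-valued learning \citep{li2019} and neural networks \citep{lu2021}. The argument of Xu et al., which is the only one we know for their inequality, follows the kernel case. It splits the Rademacher sum along the singular vectors of the predictor, rescales the leading part by inverse singular values, and estimates the resulting factors one at a time.

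This argument has two difficulties. First, it uses an identity between the second moments of the data and the singular values of the predictor. The identity is not among the hypotheses, and the printed hypotheses alone do not imply the inequality. Second, the singular vectors change with the predictor, but the expectations are computed as though they were fixed, with the supremum left out.

In this paper, we show that the decomposition can be dropped. We apply the classical estimate for a Euclidean ball \citep[Lemma~22]{bartlett2002} to the whole Rademacher sum, and separate head from tail only afterwards, in a deterministic sum of numbers. The classical estimate takes one line and is proved in place. Our contribution is the observation that it already yields the tail-sum bound, together with the sharp factor that the printed statement lacks.

\section{Global and Local Complexities of Linear Predictors}

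Throughout, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius norm. A predictor is a matrix $W\in\mathbb{R}^{d\times L}$. Its singular values, padded with zeros if necessary, are $\lambda_1\ge\dots\ge\lambda_d\ge0$. The numbers $\lambda_j^2$ are the eigenvalues of $WW^T$, so
\begin{equation}\label{eq:norms}
\|W\|^2=\sum_j\lambda_j^2,\qquad \|WW^T\|^2=\sum_j\lambda_j^4 .
\end{equation}

\citet{xu2014} take the inner product of a feature vector $x\in\mathbb{R}^d$ with $W$. When $L>1$, this requires viewing $x$ as a matrix. We allow any random matrix $X\in\mathbb{R}^{d\times L}$ with $\E\|X\|^2<\infty$. The main case is $X=xb^T$ for a possibly random unit vector $b$, such as the indicator of an observed label. Then $\langle X,W\rangle=b^TW^Tx$, $\|X\|=\|x\|$, and $\|X^Tu\|=|\langle x,u\rangle|$ for $u\in\mathbb{R}^d$. For $L=1$ we simply have $X=x$.

\begin{definition}
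Let $X_1,\dots,X_n$ be independent copies of $X$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. The Rademacher complexity of a fixed, nonempty and bounded class $\cW\subset\mathbb{R}^{d\times L}$ is
\[
R_n(\cW)=\E\Big[\sup_{W\in\cW}\langle X_\sigma,W\rangle\Big],
\qquad X_\sigma=\frac1n\sum_{i=1}^n\sigma_iX_i .
\]
\end{definition}

The global complexity is that of the ball $\|W\|\le1$. Xu et al.\ localize it by the constraint $\|\E[WW^T]\|\le r$. A member of $\cW$ is not random, so $\E[WW^T]=WW^T$, as in their proof.

\begin{definition}
For $r>0$, the class $\cW$ is \emph{$r$-local} if $\|W\|\le1$ and $\|WW^T\|\le r$ for all $W\in\cW$.
\end{definition}

\section{The Tail-Sum Bound for Multi-label Learning}\label{sec:main}

In this section, we first identify the statement to be proved and then give the proof.

The main theorem of \citet[Section~3]{xu2014} asserts that an $r$-local class satisfies
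\begin{equation}\label{eq:target}
R_n(\cW)\le r\sqrt{\frac{\theta}{n}}+\frac{\sum_{j>\theta}\lambda_j}{\sqrt n},
\end{equation}
where $\theta\in\{0,\dots,d\}$ and the $\lambda_j$ are the singular values of a predictor $W\in\cW$. Some condition on the data is necessary, since rescaling $X$ changes only the left side. Even $\|X\|\le1$ is not enough, as Section~\ref{sec:scale} shows.

The missing condition can be read from the original proof. Let $u_1,\dots,u_d$ be the orthonormal basis of left singular vectors in an SVD of $W$. That proof evaluates $\sum_{j\le\theta}\lambda_j^{-2}\E\langle x,u_j\rangle^2$ as $\theta$. It also bounds the expected norm of the part of $X_\sigma$ along $u_{\theta+1},\dots,u_d$ by $(\sum_{j>\theta}\lambda_j^2/n)^{1/2}$. As $\theta$ is arbitrary, these two steps amount to
\begin{equation}\label{eq:moment}
\E\|X^Tu_j\|^2=\lambda_j^2,\qquad j=1,\dots,d,
\end{equation}
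and they are applied to every $W$ under the supremum. Summing over $j$ gives $\E\|X\|^2=\|W\|^2$. We keep only a one-sided form of this scalar consequence, for a single predictor.

\begin{theorem}\label{thm:main}
Let $\cW$ be $r$-local, and let $W$ be any member of largest norm, with singular values $\lambda_j$. Let $\kappa\ge0$ satisfy $\E\|X\|^2\le\kappa^2\|W\|^2$. Then, for all $n$ and $\theta$,
\[
R_n(\cW)\le\kappa\left(r\sqrt{\frac{\theta}{n}}+\frac{\sum_{j>\theta}\lambda_j}{\sqrt n}\right).
\]
In particular, Eq.~\eqref{eq:target} holds whenever $\E\|X\|^2\le\|W\|^2$.
\end{theorem}

\begin{proof}
Since $\E[\sigma_i\sigma_k]=0$ for $i\ne k$, we have $n\,\E\|X_\sigma\|^2=\E\|X\|^2$. The Cauchy--Schwarz and Jensen inequalities therefore give
\begin{equation}\label{eq:one}
\sqrt n\,R_n(\cW)\le\|W\|\,\sqrt n\,\E\|X_\sigma\|\le\|W\|\sqrt{\E\|X\|^2}\le\kappa\|W\|^2 .
\end{equation}
By Eq.~\eqref{eq:norms}, $\sum_j\lambda_j^4\le r^2$ and $\lambda_j\le1$. Applying Cauchy--Schwarz to the first $\theta$ terms,
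\begin{equation}\label{eq:two}
\|W\|^2=\sum_{j\le\theta}\lambda_j^2+\sum_{j>\theta}\lambda_j^2\le r\sqrt\theta+\sum_{j>\theta}\lambda_j .
\end{equation}
Substitute Eq.~\eqref{eq:two} into Eq.~\eqref{eq:one}.
\end{proof}

Theorem~\ref{thm:main} contains the original result in the setting of its proof. If Eq.~\eqref{eq:moment} holds throughout $\cW$, then all members have the same norm $(\E\|X\|^2)^{1/2}$. Each of them is thus of largest norm, and $\kappa=1$. Hence Eq.~\eqref{eq:target} holds with the singular values of \emph{every} $W\in\cW$, including whichever one the learning algorithm returns.

For a general class, the largest norm is attained after passing to the closure. By continuity, this preserves $r$-locality, the value of $R_n(\cW)$, and the supremum of the tail sums. A finite $\kappa$ then exists unless $\cW=\{0\}$, in which case $R_n(\cW)=0$. The theorem therefore places no restriction on the class or the data beyond the printed hypotheses and a finite second moment.

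The proof also allows the tail $\sum_{j>\theta}\lambda_j^2$ to be kept as it is. This quantity is at most $1$, so it does not exceed the tail $(\sum_{j>\theta}\lambda_j^2)^{1/2}$ in the penultimate step of Xu et al.

The original statement does not say which predictor supplies the $\lambda_j$. One could also take it to be a single fixed predictor that satisfies Eq.~\eqref{eq:moment} but need not have the largest norm. For completeness we cover this variant as well. Here we retain the projection from the kernel argument \citep{kloft2011}, although rescaling is still unnecessary.

\begin{theorem}\label{thm:single}
Let $\cW$ be $r$-local, and suppose that one member $W_0$ satisfies Eq.~\eqref{eq:moment}. Then Eq.~\eqref{eq:target} holds with the singular values of $W_0$.
\end{theorem}

\begin{proof}
Form $P=\sum_{j\le\theta}u_ju_j^T$ from the singular vectors of $W_0$. Since $\|P\|=\sqrt\theta$, every $W\in\cW$ satisfies $\|PW\|^2=\langle P,WW^T\rangle\le r\sqrt\theta$. Hence
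\[
\langle X_\sigma,W\rangle=\langle PX_\sigma,PW\rangle+\langle(I-P)X_\sigma,W\rangle
\le(r\sqrt\theta)^{1/2}\|PX_\sigma\|+\|(I-P)X_\sigma\|,
\]
and the right side does not depend on $W$. By Eq.~\eqref{eq:moment},
\[
n\,\E\|PX_\sigma\|^2=\|PW_0\|^2\le r\sqrt\theta,
\qquad
n\,\E\|(I-P)X_\sigma\|^2=\sum_{j>\theta}\lambda_j^2\le\Big(\sum_{j>\theta}\lambda_j\Big)^2 .
\]
Take the supremum over $W$ and then the expectation, and apply Jensen's inequality.
\end{proof}

\section{Examples}

In this section, we evaluate the complexity of three simple classes. They show that the factor $\kappa$ is necessary and sharp, and that the choice of norm matters. We write $e_1,e_2,\dots$ for the standard basis vectors.

\subsection{Evaluations over Data Scales}\label{sec:scale}

We first show that the printed statement is false. Take $d=L=\theta=1$, $x=1$ and $\cW=\{-a,a\}$, where $0<a\le1$. All quantities are scalars, so there is no ambiguity about the norm or the inner product. The class is $r$-local with $r=a^2$, and the tail is empty. The two sides of Eq.~\eqref{eq:target} are
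\[
\frac an\,\E\Big|\sum_{i=1}^n\sigma_i\Big|
\qquad\text{and}\qquad
\frac{a^2}{\sqrt n}.
\]
For $n=1$ and $a=1/2$, the inequality would read $1/2\le1/4$. For each fixed $n$, the ratio of the two sides tends to infinity as $a\to0$, so no absolute constant repairs it.

We next show that $\kappa$ cannot be replaced by a smaller factor, for any $n$ and any $\kappa>0$. Take $L=\theta=1$, $\cW=\{w\in\mathbb{R}^d:\|w\|=a\}$ and $r=a^2$, and let $x$ be uniform on $\{\kappa ae_1,\dots,\kappa ae_d\}$. Then $\E\|x\|^2=\kappa^2a^2$ and $R_n(\cW)=a\,\E\|X_\sigma\|$. With probability at least $1-n(n-1)/(2d)$ the sample points are distinct, and in that event $\|X_\sigma\|=\kappa a/\sqrt n$. Thus
\[
\Big(1-\frac{n(n-1)}{2d}\Big)\frac{\kappa r}{\sqrt n}\le R_n(\cW)\le\frac{\kappa r}{\sqrt n},
\]
where the upper bound is Theorem~\ref{thm:main}. The two bounds agree for $n=1$, and for every $n$ in the limit $d\to\infty$.

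The same example shows that Eq.~\eqref{eq:moment} cannot be restricted to the nonzero singular values. With $\kappa=\sqrt d$, every unit vector $u$ satisfies $\E\langle x,u\rangle^2=a^2=\lambda_1^2$, and yet $R_1(\cW)=r\sqrt d$.

\subsection{Evaluations under the Spectral Norm}

Xu et al.\ do not name their norm, but their use of Cauchy--Schwarz points to the Frobenius norm. If $r$ bounds only the spectral norm of $WW^T$, then Eq.~\eqref{eq:target} fails even under Eq.~\eqref{eq:moment}. Take $d=L=\theta=n=2$, let $X=e_le_l^T$ with $l$ uniform on $\{1,2\}$, and let $\cW$ consist of the four matrices $\operatorname{diag}(\pm1,\pm1)/\sqrt2$. Both sides of Eq.~\eqref{eq:moment} equal $1/2$, as does the spectral norm of $WW^T$. The right side of Eq.~\eqref{eq:target} would then be $1/2$. However, conditioning on whether the two sample points differ gives
\[
R_2(\cW)=\frac1{\sqrt2}\Big(\frac12\cdot1+\frac12\cdot\frac12\Big)=\frac{3}{4\sqrt2}>\frac12 .
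\]

Under the normalization $\E\|X\|^2\le1$, as used by \citet{yu2014}, our proof gives a bound that is valid for either norm. It has $\sqrt r$ in place of $r$.

\begin{corollary}\label{cor:root}
Suppose that $\E\|X\|^2\le1$. Let $W$ be a member of $\cW$ of largest Frobenius norm, and suppose that $WW^T$ has spectral norm at most $r$. Then
\[
R_n(\cW)\le\sqrt{\frac{\theta r+\sum_{j>\theta}\lambda_j^2}{n}}
\le\sqrt{\frac{\theta r}{n}}+\frac{\sum_{j>\theta}\lambda_j}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
The first two inequalities of Eq.~\eqref{eq:one} give $\sqrt n\,R_n(\cW)\le\|W\|$. Each of the first $\theta$ terms of $\|W\|^2=\sum_j\lambda_j^2$ is at most $r$, which proves the first bound. The second follows from subadditivity of the square root.
\end{proof}

The sphere example with $\kappa=1/a$ shows that the constant in Corollary~\ref{cor:root} is optimal. \citet{li2019} state a bound of the same shape for a class localized by the second moment of the excess loss. That is a different hypothesis, and we make no claim about it.

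\section{Conclusion}

In this paper, we derived the tail-sum bound of \citet{xu2014} from a second-moment computation and an inequality between sums of singular values. The printed statement needs the factor $\kappa$, which equals $1$ under the identity used in the original proof. The argument also shows that the tail-sum bound of Theorem~\ref{thm:main} is never smaller than the classical bound $\|W\|(\E\|X\|^2/n)^{1/2}$ for the same class. Our results concern the complexity inequality only, and do not address the excess risk rates or the algorithm that Xu et al.\ discuss alongside it.

\end{document}
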